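# Constant gain algorithms and unstable chain components: a short proof

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper concerns recursive algorithms with constant gain $\epsilon$, driven by a finite state-dependent Markov chain, with locally Lipschitz data, a dissipative averaged vector field and bounded steps near the global attractor. Benaïm proved that, as $\epsilon\to0$, their invariant measures give vanishing mass to a neighborhood of a chain component $C$ which is not an attractor. He assumed two isolation conditions, that the noise is nondegenerate on the limit set of $C$, and that this limit set has chaining number less than 2.

We give a short proof which uses neither a large deviation principle nor an induced chain. Under the same assumptions on the noise and the chaining number, it gives an exponential bound near every component which is not Lyapunov stable, whether isolated or not.

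## 1. *Introduction*

Let $\mathcal X=\{1,\dots,m\}$. Suppose that to each $x\in\mathbb R^d$ are attached a Markov matrix $K(x)$ on $\mathcal X$ and probability measures $\mu_x^1,\dots,\mu_x^m$ on $\mathbb R^d$. For a gain $\epsilon>0$, we study the Markov chain $(X_n,\Theta_n)$ on $\mathbb R^d\times\mathcal X$ which moves as follows. From $(X_n,\Theta_n)=(x,i)$, choose $\Theta_{n+1}=j$ with probability $K_{ij}(x)$, draw $f_{n+1}$ from $\mu_x^j$, and put
$$X_{n+1}=X_n+\epsilon f_{n+1}.\tag{1}$$
Stochastic approximation algorithms and urns with a fixed number of balls take this form. For small $\epsilon$ the sequence $X_n$ follows the flow of an averaged vector field $F$, and one would like to read from this flow where the invariant measures $\nu^\epsilon$ of (1) are located.

Building on Ruelle [**18**] and Kifer [**15**], Benaïm [**4**, Theorem 3.7] gave the following answer, under regularity and dissipativity hypotheses discussed in §2. Let $C$ be a component of the chain recurrent set which is not an attractor. Suppose that $C$ and a certain set $C^+$ lying downstream of it are isolated, that the noise is nondegenerate on the limit set of $C$, and that this limit set has chaining number less than 2. Then $\nu^\epsilon$ gives vanishing mass to some neighborhood of $C$. His proof starts from the large deviation principle of Dupuis [**8**]. It estimates the Lagrangian by perturbing a Perron eigenvalue and inverting a Legendre transform, and then analyzes a chain induced on three neighborhoods, in the manner of Freidlin and Wentzell [**13**].

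We know of no other proof of this theorem in its generality. Related results have been obtained from large deviation estimates for quasi-stationary distributions [**10**, **16**], for diffusions [**7**, **19**] and for stochastic gradient descent [**2**]. Fort and Pagès [**12**] and Attali [**1**] avoid large deviations by using test functions, but the sets they exclude are unstable equilibria.

The proof given here has two ingredients.

* Over a block of $m$ steps the noise is, up to a telescoping term, a martingale increment $\Xi$. Where the noise is nondegenerate, $\Xi$ has an invertible covariance matrix $A$. The density $1+\langle A^{-1}w,\Xi\rangle$ then shifts the mean of $\Xi$ by exactly $w$, and its second moment is $1+\langle A^{-1}w,w\rangle$. Together with the Cauchy–Schwarz inequality, this replaces the large deviation principle and the study of its Lagrangian.
* The exponential decay rate $I(x)$ of $\nu^\epsilon$ near $x$ serves as a Lyapunov function. Near the global attractor it is nonincreasing along orbits and positive off the chain recurrent set. Near $C$, a jump of size $\delta$ raises it by $O(\delta^2)$. It follows that $C$ is Lyapunov stable if $I$ vanishes somewhere on $C$. This replaces the induced chain and the study of $C^+$.

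The only probability estimate that we quote is Azuma's inequality.

Several of the ideas are borrowed. The Poisson equation is the standard tool for Markovian noise [**5**]. Lower bounds by change of measure go back to Cramér; see [**14**] for martingales. The linear density is a discrete form of the one defining the minimal martingale measure of Föllmer and Schweizer [**11**]. Passing the stationarity equation and the balance of fluxes to the exponential scale is the method of Puhalskii [**17**], who assumes a sample path large deviation principle and a locally finite set of attracting points. The trapping set in Lemma 6.2 is Conley's [**6**]. Finally, it is Benaïm's idea [**4**, §7] to move each jump of a pseudo-orbit close to the limit set and to smooth it there at quadratic cost.

*Outline of contents.* Definitions and hypotheses are collected in §2. The results are stated in §3 and illustrated in §4. The change of measure is carried out in §5, the function $I$ is studied in §6, and the main theorem is proved in §7.

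## 2. *Definitions and standing hypotheses*

We write $B(x,r)$ for an open ball and $N_r(U)$ for the open $r$-neighborhood of a set $U$. The law of (1) started at $(x,\theta)$ is $\mathbf P_{x,\theta}$. Let $\hat f_i(x)$ be the mean of $\mu^i_x$. The three hypotheses below are in force throughout.

**HYPOTHESIS 2.1.** *The maps $K,\hat f_1,\dots,\hat f_m$ are locally Lipschitz, the $\hat f_i$ are bounded, and each $K(x)$ has a unique invariant probability vector $\pi(x)$.*

The *averaged field* is $F=\sum_i\pi_i\hat f_i$. Let $\hat g_1(x),\dots,\hat g_m(x)\in\mathbb R^d$ be the solution of the Poisson equation
$$\hat g_i-\bar g_i=\hat f_i-F,\qquad \sum_i\pi_i\hat g_i=0,\qquad\text{where }\ \bar g_i=\sum_jK_{ij}\hat g_j.\tag{2}$$
Both $\pi$ and $\hat g$ are obtained by solving nonsingular linear systems with locally Lipschitz coefficients. Hence $F$, $\hat g$ and $\bar g$ are locally Lipschitz. Being bounded, $F$ generates a flow $\Phi$.

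**HYPOTHESIS 2.2.** *The flow is dissipative: there is a compact invariant set $\Lambda$, the global attractor, such that $d(\Phi_t(x),\Lambda)\to0$ as $t\to\infty$, uniformly for $x$ in bounded sets.*

**HYPOTHESIS 2.3.** *There are an open set $D\supset\Lambda$ and a number $\kappa$ such that, for $x\in D$, the measures $\mu_x^i$ are carried by $\{\|f\|\le\kappa\}$ and their second moments depend continuously on $x$.*

The first two are Hypotheses 2.1 and 2.3 of [**4**]. The third follows from parts (ii) and (iii) of Hypothesis 3.4 of [**4**]. We do not need its other parts, which ask for irreducibility, aperiodicity and two-sided bounds on densities.

Fix $r_0>0$ such that the compact set $H=\overline{N_{2r_0}(\Lambda)}$ lies in $D$. Let $L$ be a Lipschitz constant for $F$ on $H$, and put
$$O=\Big\{x:\ \sup_{t\ge0}d(\Phi_t(x),\Lambda)<r_0\Big\}.$$
By Hypothesis 2.2, $O$ is an open, positively invariant neighborhood of $\Lambda$, and $N_{r_0}(O)\subset H$.

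*Nondegeneracy.* For $x\in D$ and $\alpha\in\mathbb R^d$ let
$$Q_x(\alpha)=\sum_i\pi_i(x)\Big[\int\langle f-\hat f_i(x),\alpha\rangle^2\mu_x^i(df)+\langle\hat g_i(x),\alpha\rangle^2-\langle\bar g_i(x),\alpha\rangle^2\Big].$$
As in [**4**, Definition 3.5], the process is *nondegenerate at $x$* if $Q_x$ is positive definite. This is an open condition on $x$.

*Chain recurrence.* A *$(\delta,T)$-pseudo-orbit* from $p$ to $q$ consists of points $x_1,\dots,x_k=q$, with $k\ge2$, and times $t_1,\dots,t_{k-1}\ge T$ such that
$$\|p-x_1\|<\delta,\qquad\|\Phi_{t_i}(x_i)-x_{i+1}\|<\delta\quad(1\le i<k).$$
A point is *chain recurrent* if for all $\delta,T>0$ such a pseudo-orbit leads from it to itself. The chain recurrent points form a compact invariant set $\mathcal R\subset\Lambda$, which is unchanged if pseudo-orbits are required to lie in $\Lambda$ [**6**]. The connected components of $\mathcal R$ are compact and invariant. The *limit set* of a component $C$ is
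$$\Gamma=\overline{\bigcup_{x\in C}\alpha(x)\cup\omega(x)}\subset C,$$
where $\alpha(x)$ and $\omega(x)$ are the alpha and omega limit sets. In [**4**] it is written $L(\Phi|C)$.

*Chaining number.* For $s>0$ set
$$J^s(\Gamma)=\sup_{p,q\in\Gamma;\ \delta,T>0}\ \inf\ \sum_{i=1}^{k-1}\|\Phi_{t_i}(x_i)-x_{i+1}\|^s,$$
the infimum being over $(\delta,T)$-pseudo-orbits from $p$ to $q$. The *chaining number* is $J(\Phi,\Gamma)=\inf\{s:J^s(\Gamma)=0\}$. Since one may take $\delta\le1$,
$$J(\Phi,\Gamma)<2\quad\Longrightarrow\quad J^2(\Gamma)=0.$$
We allow pseudo-orbits anywhere in $\mathbb R^d$. In [**4**] they are taken in $\Lambda$ or in a compactification of $\mathbb R^d$. Pseudo-orbits from $\Lambda$ stay near $\Lambda$ when $\delta$ is small and $T$ is large, so the condition $J^2(\Gamma)=0$ in either of those senses implies ours.

*Stability.* A compact invariant set $C$ is *Lyapunov stable* if for each neighborhood $W$ of $C$ there is a neighborhood $W'$ with $\Phi_t(W')\subset W$ for all $t\ge0$. It is an *attractor* if $d(\Phi_t(x),C)\to0$ uniformly on some neighborhood of $C$. It is *isolated* if it is the largest invariant set in one of its neighborhoods.

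## 3. *Main results*

Let $\nu^\epsilon$ be an invariant probability measure of (1), for each $\epsilon$ in some set accumulating at $0$. No tightness is assumed. We abbreviate $\nu^\epsilon(U\times\mathcal X)$ to $\nu^\epsilon(U)$.

**THEOREM 3.1.** *Assume Hypotheses 2.1–2.3. Let $C$ be a connected component of $\mathcal R$ with limit set $\Gamma$. Suppose that:*

(i) *$J^2(\Gamma)=0$, as is the case when $J(\Phi,\Gamma)<2$;*

(ii) *the process is nondegenerate at every point of $\Gamma$;*

(iii) *$C$ is not Lyapunov stable.*

*Then there are a neighborhood $V$ of $C$ and a number $a>0$ such that $\nu^\epsilon(V)\le e^{-a/\epsilon}$ for all small $\epsilon$.*

The proof occupies §§5–7. The following corollary contains Theorem 3.7 of [**4**], without its assumption on $C^+$. In that setting an exponential rate is already implicit in the proof of [**4**, Lemma 7.2].

**COROLLARY 3.2.** *Theorem 3.1 remains true if* (iii) *is replaced by the assumption that $C$ is isolated and is not an attractor.*

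*Proof.* It suffices to show that an isolated, Lyapunov stable set $C$ is an attractor. Let $W$ be a compact neighborhood in which $C$ is the largest invariant set. By stability, $W$ contains a compact positively invariant neighborhood $W'$ of $C$. The compact sets $\Phi_t(W')$ decrease with $t$. Their intersection is invariant and lies in $W$, hence in $C$. Therefore $d(\Phi_t(x),C)\to0$ uniformly on $W'$. □

The next corollary allows $\mathcal R$ to have infinitely many components.

**COROLLARY 3.3.** *Assume Hypotheses 2.1–2.3, and suppose that* (i) *and* (ii) *hold for every component of $\mathcal R$ which is not Lyapunov stable. If a compact set $U\subset O$ meets no Lyapunov stable component, then $\nu^\epsilon(U)\le e^{-a/\epsilon}$ for some $a>0$ and all small $\epsilon$.*

*Proof.* Each point of $U$ has a neighborhood of exponentially small measure. This follows from Theorem 3.1 for points of $\mathcal R$, and from Lemma 6.2 below for the others. Take a finite subcover. □

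## 4. *Examples*

*Transitive components.* Suppose that $C=\omega(z)$ for some $z$. Given $p,q\in C$, the orbit of $z$ passes arbitrarily close to $p$ and, arbitrarily much later, arbitrarily close to $q$. A single orbit segment thus gives the required pseudo-orbit, and (i) holds. This covers components which are equilibria, periodic orbits or basic sets of Axiom A flows.

*A component which is not isolated.* Take $d=m=1$ and
$$\mu_x=\tfrac12(1+F(x))\,\delta_1+\tfrac12(1-F(x))\,\delta_{-1},$$
where $F$ is Lipschitz, $|F|\le\frac12$, and $F(x)=-\frac12\operatorname{sign}x$ for $|x|\ge2$. Then $Q_x(\alpha)=(1-F(x)^2)\alpha^2$, and $\mathcal R$ is the zero set of $F$. Suppose that $F>0$ on $(0,1)$ and that its zeros in $[-1,0]$ are $0$ and the points $-1/k$, $k\ge1$. The component $\{0\}$ is not isolated, so the theorem of [**4**] does not apply to it. It is not Lyapunov stable, so Theorem 3.1 does.

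## 5. *Steering the process along a path*

From now on $C$ is a component satisfying (ii). We fix a compact neighborhood $\Gamma'\subset O$ of $\Gamma$ at every point of which the process is nondegenerate.

*Blocks of $m$ steps.* Put
$$\xi_{k+1}=f_{k+1}-F(X_k)+\bar g_{\Theta_{k+1}}(X_k)-\bar g_{\Theta_k}(X_k).\tag{3}$$
Let $\mathcal G_l$ be the $\sigma$-field generated by the process up to time $lm$, and set
$$Y_l=X_{lm},\qquad\chi_l=\bar g_{\Theta_{lm}}(X_{lm}),\qquad\Xi_l=\xi_{lm+1}+\dots+\xi_{lm+m}.$$

**LEMMA 5.1.** *There are $\gamma,\lambda>0$ such that the following holds for all small $\epsilon$.*

(a) *On $\{Y_l\in H\}$, the vectors $\Xi_l,\chi_l,\chi_{l+1}$ have norm at most $\gamma$, $\mathbf E(\Xi_l\mid\mathcal G_l)=0$, and*
$$Y_{l+1}-Y_l=\epsilon\,[\,mF(Y_l)+\Xi_l+\chi_l-\chi_{l+1}\,]+O(\epsilon^2),\tag{4}$$
*with a deterministic constant in the error term.*

(b) *On $\{Y_l\in\Gamma'\}$, the matrix $A_l=\mathbf E(\Xi_l\Xi_l^{\mathsf T}\mid\mathcal G_l)$ satisfies $A_l\ge\lambda\,\mathrm{Id}$.*

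*Proof.* By the Markov property we may take $l=0$. For small $\epsilon$, a block which starts in $H$ stays within $m\kappa\epsilon$ of its starting point, in a fixed compact subset of $D$. This gives the bounds in (a). Summing (3) over the block and using the Lipschitz continuity of $F$ and $\bar g$ gives (4).

If $(X_k,\Theta_k)=(x,i)$ and $\Theta_{k+1}=j$, then (2) shows that
$$\xi_{k+1}=\big(f_{k+1}-\hat f_j(x)\big)+\big(\hat g_j(x)-\bar g_i(x)\big).$$
The first term is centered given $j$, and the second has mean zero when $j$ has law $K_{i\,\cdot}(x)$. So the $\xi_k$ are martingale differences, which completes (a). Moreover, the conditional variance of $\langle\xi_{k+1},\alpha\rangle$ is
$$S_{x,i}(\alpha)=\sum_jK_{ij}(x)\Big[\int\langle f-\hat f_j(x),\alpha\rangle^2\mu_x^j(df)+\langle\hat g_j(x),\alpha\rangle^2\Big]-\langle\bar g_i(x),\alpha\rangle^2 .$$
This is nonnegative and continuous in $(x,\alpha)$. Since $\pi K=\pi$, we have $\sum_i\pi_i(x)S_{x,i}=Q_x$.

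Now start the process at $(x,i)\in\Gamma'\times\mathcal X$, and let $\|\alpha\|=1$. Since $\|X_k-x\|\le m\kappa\epsilon$ during the block,
$$\langle A_0\alpha,\alpha\rangle=\sum_{k<m}\mathbf E\,S_{X_k,\Theta_k}(\alpha)\ \longrightarrow\ \sum_{k<m}\sum_j(K(x)^k)_{ij}\,S_{x,j}(\alpha)\tag{5}$$
as $\epsilon\to0$, uniformly in $x$, $i$ and $\alpha$. As $Q_x(\alpha)>0$, some $j$ has $\pi_j(x)S_{x,j}(\alpha)>0$. The states accessible from $i$ under $K(x)$ carry an invariant probability vector, which must be $\pi(x)$. Hence $j$ is accessible from $i$, and it is so in fewer than $m$ steps. The limit in (5) is therefore positive. It is also continuous in $(x,\alpha)$, so (b) follows by compactness. □

*The change of measure.* The *defect* of a $C^1$ path $h:[0,T]\to\mathbb R^d$ is
$$\Delta(h)=\max_t\|h'(t)-F(h(t))\|.$$
Put $\Delta_0=\lambda/(2m\gamma)$ and $c_1=m/\lambda$.

**PROPOSITION 5.2.** *Let $T>0$ and $0<r\le r_0$. There are $\rho,b,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$ and $n=\lfloor T/(m\epsilon)\rfloor$, let $h:[0,T]\to\mathbb R^d$ be a $C^1$ path, and let $\|x-h(0)\|\le\rho$ and $\theta\in\mathcal X$.*

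(a) *If $h$ is an orbit segment of $\Phi$ contained in $O$, then*
$$\mathbf P_{x,\theta}\big(\|X_{mn}-h(T)\|<r\big)\ge1-e^{-b/\epsilon}.$$

(b) *If $N_r(h([0,T]))\subset\Gamma'$ and $\Delta(h)\le\Delta_0$, then*
$$\mathbf P_{x,\theta}\big(\|X_{mn}-h(T)\|<r\big)\ge\tfrac14\,e^{-c_1T\Delta(h)^2/\epsilon}.$$

*Proof.* We treat both cases at once. Write $\mathbf P=\mathbf P_{x,\theta}$, take $\rho=re^{-LT}/7$, and set
$$\tau_l=lm\epsilon,\qquad e_l=\|Y_l-h(\tau_l)\|,\qquad w_l=\frac1\epsilon\int_{\tau_l}^{\tau_{l+1}}\big(h'-F(h)\big)\,dt.$$
Then $\|w_l\|\le m\Delta(h)$. Since the speed of $h$ is bounded,
$$h(\tau_{l+1})-h(\tau_l)=\epsilon\,[\,mF(h(\tau_l))+w_l\,]+O(\epsilon^2).\tag{6}$$
Let $\sigma$ be the first $l\le n$ with $e_l\ge r/2$, or $n$ if there is none. For $l<\sigma$ we have $Y_l\in H$, and in case (b) we have $Y_l\in\Gamma'$.

For $l<\sigma$, let $u_l=0$ in case (a) and $u_l=A_l^{-1}w_l$ in case (b). In both cases $u_l$ is $\mathcal G_l$-measurable, $A_lu_l=w_l$, and $|\langle u_l,\Xi_l\rangle|\le\frac12$. Define
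$$Z=\prod_{l<\sigma}\big(1+\langle u_l,\Xi_l\rangle\big).$$
Each factor is positive and has conditional mean 1, so $d\mathbf P'=Z\,d\mathbf P$ defines a probability measure. On $\{l<\sigma\}$,
$$\mathbf E'(\Xi_l\mid\mathcal G_l)=\mathbf E\big(\Xi_l(1+\langle u_l,\Xi_l\rangle)\mid\mathcal G_l\big)=A_lu_l=w_l,\tag{7}$$
$$\mathbf E\big((1+\langle u_l,\Xi_l\rangle)^2\mid\mathcal G_l\big)=1+\langle u_l,w_l\rangle\le1+m^2\Delta(h)^2/\lambda.\tag{8}$$

By (7), $M_l=\sum_{k<l\wedge\sigma}(\Xi_k-w_k)$ is a $\mathbf P'$-martingale with increments of norm at most $2\gamma$. Azuma's inequality [**3**] states that a real martingale which starts at $0$ and has increments bounded by $c$ exceeds $y$ in absolute value at time $l$ with probability at most $2e^{-y^2/(2lc^2)}$. Applying it to each coordinate and each $l\le n\le T/\epsilon$, we get
$$\mathbf P'\Big(\max_{l\le n}\epsilon\|M_l\|>\rho\Big)\le\frac{2dT}{\epsilon}\exp\Big(-\frac{\rho^2}{8d\gamma^2T\epsilon}\Big)\le e^{-b/\epsilon}$$
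for a suitable $b>0$ and all small $\epsilon$.

Suppose that $\max_l\epsilon\|M_l\|\le\rho$. Subtract (6) from (4) and sum. The terms $\chi_k$ telescope, so for $l\le\sigma$ and small $\epsilon$,
$$e_l\le e_0+\epsilon\|M_l\|+O(\epsilon)+Lm\epsilon\sum_{k<l}e_k\le3\rho+Lm\epsilon\sum_{k<l}e_k.$$
Gronwall's inequality gives $e_\sigma\le3\rho e^{LT}<r/2$. Hence $\sigma=n$, and $\|X_{mn}-h(T)\|\le r/2+O(\epsilon)<r$. The event $\mathcal E=\{\|X_{mn}-h(T)\|<r\}$ therefore satisfies $\mathbf P'(\mathcal E)\ge1-e^{-b/\epsilon}$. None of the constants depends on $h$, $x$ or $\theta$.

In case (a) we have $\mathbf P'=\mathbf P$, and we are done. In case (b), the Cauchy–Schwarz inequality and (8) give, for small $\epsilon$,
$$\tfrac14\le\mathbf P'(\mathcal E)^2\le\mathbf P(\mathcal E)\,\mathbf E(Z^2)\le\mathbf P(\mathcal E)\,e^{nm^2\Delta(h)^2/\lambda}\le\mathbf P(\mathcal E)\,e^{c_1T\Delta(h)^2/\epsilon}.\qquad\square$$

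Part (a) does not use nondegeneracy and does not involve $C$. The same is true of Lemma 6.1(a) and Lemma 6.2 below.

## 6. *The decay rate of the invariant measures*

Define $I:\mathbb R^d\to[0,\infty]$ by
$$I(x)=\sup_{r>0}\ \liminf_{\epsilon\to0}\ \big(-\epsilon\log\nu^\epsilon(B(x,r))\big).$$
If the lower limit exceeds $a$ for some ball $B(x,r)$, then $I>a$ on that ball. Thus $I$ is lower semicontinuous.

We use the invariance of $\nu^\epsilon$ only through the inequality
$$\nu^\epsilon(U')\ge\nu^\epsilon(U)\,\inf_{x\in U,\ \theta\in\mathcal X}\mathbf P_{x,\theta}(X_k\in U'),\tag{9}$$
which holds for all Borel sets $U,U'$ and all $k$. In particular, the behavior of the process outside $D$ plays no role.

**LEMMA 6.1.**

(a) *$I(\Phi_t(x))\le I(x)$ for all $x\in O$ and $t\ge0$.*

(b) *If $h:[0,1]\to\operatorname{int}\Gamma'$ is $C^1$ and $\Delta(h)\le\Delta_0$, then $I(h(1))\le I(h(0))+c_1\Delta(h)^2$.*

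*Proof.* Let $h:[0,T]\to\mathbb R^d$ be the orbit segment in (a) or the path in (b). For every small $r$, Proposition 5.2 and (9) provide $\rho>0$ such that
$$\nu^\epsilon\big(B(h(T),r)\big)\ge\tfrac14e^{-c_1T\Delta(h)^2/\epsilon}\,\nu^\epsilon\big(B(h(0),\rho)\big)$$
for small $\epsilon$. Apply $-\epsilon\log$, and let first $\epsilon$ and then $r$ tend to $0$. □

**LEMMA 6.2.** *If $p\in O\setminus\mathcal R$, then $I(p)>0$.*

*Proof.* Choose $\delta,T$ such that no $(\delta,T)$-pseudo-orbit leads from $p$ to $p$. Decreasing $\delta$ and increasing $T$, we may assume that $\delta\le r_0$, that $B(p,\delta)\subset O$ and, by Hypothesis 2.2, that $N_\delta(\Phi_T(O))\subset O$. Put
$$U_0=B(p,\delta),\qquad U_{k+1}=N_\delta(\Phi_T(U_k)),\qquad U=\bigcup_{k\ge0}U_k\subset O.$$
Every point of $N_\delta(\Phi_T(U))=\bigcup_{k\ge1}U_k$ is the end of a $(\delta,T)$-pseudo-orbit from $p$, so $p$ is not in this set. Consequently $U'=N_{\delta/2}(\Phi_T(U))$ and $B(p,\delta/2)$ are disjoint subsets of $U$.

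Apply Proposition 5.2(a), with $r=\delta/2$, to the orbit of each point of $U$. By (9), $\nu^\epsilon(U')\ge(1-e^{-b/\epsilon})\nu^\epsilon(U)$ for small $\epsilon$. Hence
$$\nu^\epsilon(B(p,\delta/2))\le\nu^\epsilon(U)-\nu^\epsilon(U')\le e^{-b/\epsilon}.\qquad\square$$

The next lemma bounds the effect of one jump near $C$. The noise may be degenerate where the jump occurs, so we wait until the orbit is close to $\Gamma$.

**LEMMA 6.3.** *There are a neighborhood $W_0\subset O$ of $C$ and constants $\delta,T,c_2>0$ such that*
$$I(\Phi_t(y))\le I(x)+c_2\|x-y\|^2$$
*whenever $x\in W_0$, $\|x-y\|\le\delta$ and $t\ge T$.*

*Proof.* Let $z\in C$. Since $\omega(z)\subset\Gamma$, there is $s=s_z\ge0$ such that $\Phi_{s+u}(z)\in\operatorname{int}\Gamma'$ for $0\le u\le1$. By continuity, there is a ball $B(z,2r_z)\subset O$ such that, for all $x,y$ in this ball, the path
$$h(u)=(1-u)\,\Phi_{s+u}(x)+u\,\Phi_{s+u}(y),\qquad0\le u\le1,$$
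lies in $\operatorname{int}\Gamma'$. Cover $C$ by finitely many balls $B(z,r_z)$ and let $W_0$ be their union. Take $T=1+\max s_z$ and $\delta\le\min r_z$.

If $x\in W_0$ and $\|x-y\|\le\delta$, then $x$ and $y$ lie in one of the balls $B(z,2r_z)$. Consider the corresponding path $h$. With $x_u=\Phi_{s+u}(x)$ and $y_u=\Phi_{s+u}(y)$,
$$h'-F(h)=(y_u-x_u)+(1-u)\big(F(x_u)-F(h)\big)+u\big(F(y_u)-F(h)\big).$$
Since $\|x_u-y_u\|\le e^{LT}\|x-y\|$, this gives $\Delta(h)\le(1+L)e^{LT}\|x-y\|$. For $\delta$ small enough the right side is at most $\Delta_0$. Lemma 6.1 then gives, for $t\ge T$,
$$I(\Phi_t(y))\le I(h(1))\le I(h(0))+c_1\Delta(h)^2\le I(x)+c_1(1+L)^2e^{2LT}\|x-y\|^2.\qquad\square$$

## 7. *Proof of Theorem 3.1*

If $I>0$ everywhere on $C$, then finitely many balls of exponentially small measure cover $C$, and their union is the required neighborhood $V$. So we assume that $I$ vanishes at some point of $C$, and we prove that $C$ is Lyapunov stable, contrary to (iii). By Lemma 6.1(a) and lower semicontinuity, $I$ vanishes on the omega limit set of that point. Thus $I(p)=0$ for some $p\in\Gamma$.

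*A barrier around $C$.* In a compact Hausdorff space, each connected component is the intersection of the open and closed sets containing it [**9**, Theorem 6.1.23]. So every neighborhood of $C$ contains an open and closed subset of $\mathcal R$ which contains $C$. Thickening this subset slightly, we see that $C$ has arbitrarily small open neighborhoods $W$ with
$$\overline W\subset W_0,\qquad\partial W\cap\mathcal R=\emptyset.$$
Fix such a $W$. By Lemma 6.2 and lower semicontinuity, there is $\beta>0$ with $I\ge\beta$ on the compact set $\partial W$. Decrease the constant $\delta$ of Lemma 6.3 so that $c_2\delta^2<\beta/2$. We claim that
$$x\in W,\quad I(x)<\beta/2,\quad\|x-y\|\le\delta,\quad t\ge T\quad\Longrightarrow\quad\Phi_t(y)\in W.\tag{10}$$
Indeed, join $x$ to $\Phi_t(x)$ along the orbit, and then $\Phi_t(x)$ to $\Phi_t(y)$ along the image under $\Phi_t$ of the segment $[x,y]$. By Lemmas 6.1(a) and 6.3, $I<\beta$ along this path. So the path does not meet $\partial W$.

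*The function $I$ vanishes on $\Gamma$.* Let $q\in\Gamma$ and $0<\eta<\beta/2$. By (i), there is a $(\delta,T)$-pseudo-orbit $x_1,\dots,x_k=q$ from $p$ to $q$ such that, with $z_1=p$ and $z_{i+1}=\Phi_{t_i}(x_i)$,
$$c_2\sum_{i=1}^k\|z_i-x_i\|^2<\eta.$$
(The first term is made small by applying (i) with a smaller $\delta$.) Induction on $i$, using (10) and Lemma 6.3, gives
$$z_i\in W,\qquad I(z_i)\le c_2\sum_{j<i}\|z_j-x_j\|^2<\eta\qquad(1\le i\le k).$$
In particular $I(z_k)<\eta$ and $c_2\|z_k-q\|^2<\eta$. Letting $\eta\to0$ and using lower semicontinuity, we obtain $I(q)=0$.

*The function $I$ vanishes on $C$.* Let $x\in C$. Choose $q\in\alpha(x)\subset\Gamma$ and times $s_k\to\infty$ with $\Phi_{-s_k}(x)\to q$. For large $k$, Lemma 6.3 applied to the points $q$ and $\Phi_{-s_k}(x)$ gives
$$I(x)\le c_2\|q-\Phi_{-s_k}(x)\|^2,$$
and the right side tends to $0$.

*Conclusion.* We may now apply (10) with any $x\in C$. It shows that $\Phi_t(y)\in W$ for all $y\in N_\delta(C)$ and all $t\ge T$. Since $C$ is compact and invariant, the same holds for $0\le t\le T$ when $y$ is close enough to $C$. As $W$ was arbitrarily small, $C$ is Lyapunov stable. □
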